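# Convergence of Feedback Learning in Random Recurrent Networks: A Sharp Freezing Threshold under Arbitrarily Weak Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous-time random tanh network with gain $g>1$ whose readout is fed back and trained online on a constant target $a$, by the delta rule or by FORCE. The neurons carry random biases of size $b$. Dynamical mean-field theory predicts that learning stops the fluctuations once $h=\sqrt{a^2+b^2}$ exceeds a critical value $h_c(g)$. For every $b>0$ and every learning rate, we prove this for the finite network on an infinite time interval. If $h>h_c$, then with probability tending to one as the network grows, the state and the weights converge and the output converges to $a$. If $h<h_c$, then, with the size sent to infinity before the time, the mean-square error still tends to zero while the mean-square velocity stays bounded below. Without bias, we prove convergence for $a>h_c$ in two cases: sufficiently fast learning, and the delta rule with rate at most one and a sufficiently large target. At large gain the second case covers every $a>h_c$.

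## 1 Introduction

A random recurrent network with strong couplings fluctuates chaotically [1]. It can nevertheless be trained by adjusting a single readout whose output is returned to the neurons [2,3]. This makes learning a closed-loop problem, since each change of the weights alters the activity from which the next change is computed.

Several parts of this problem are understood at the level of dynamical mean-field theory (DMFT). An imposed input can suppress chaos [4]. Rivkind and Barak [5] computed the local stability of trained fixed points, assuming global stability of the network under clamped feedback. Fournier and Urbani [6] derived DMFT equations for FORCE training in a related model and integrated them numerically. Closest to this paper, Vaidya [7] followed slow delta-rule learning of a constant target. Using a separation of time scales and simulations, that work found that the fluctuations disappear when the output passes a critical value.

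These analyses leave open whether training converges. The separation of time scales assumes that the network follows a branch of stationary states. Local stability does not exclude a coexisting chaotic state, and such coexistence occurs for other activation functions [8]. Moreover, the usual rigorous mean-field limits hold on bounded time intervals, while convergence concerns all times.

Here we prove convergence of the trained finite network from a random initial state, at every learning rate, down to the critical value of [7]. The general result needs random biases, which may be arbitrarily weak. For the unbiased model we treat fast learning, and slow learning of large targets. Below the critical value we show that a biased network learns the target without freezing. We know of no earlier convergence proof for these rules in closed loop with $g>1$.

The proof has three ingredients.

1. The Hermite coefficients of $\tanh$, suitably normalized, decrease in size with the variance. This makes the mean-field fixed point globally attracting whenever it is strictly locally stable.
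2. The finite network then follows DMFT for all times, uniformly over feedback signals with bounded total squared error.
3. Some fixed readout is almost insensitive to the fluctuations, and the learning rule does no worse than any fixed readout.

The comparison with fixed readouts is classical in adaptive filtering [9], and we combine it with a small-gain argument [10]. Our construction of the fixed point and our conditioning argument adapt Bolthausen's method for the TAP equations [11]. Hermite expansions of network kernels are standard [12].

Section 2 defines the model and states the results. Section 3 takes the disorder average, Section 4 locates the transition, and Section 5 extends DMFT to all times. Section 6 closes the learning loop, and Section 7 treats slow learning without bias. We conclude in Section 8. A random-matrix estimate is proved in Appendix A.

## 2 The learning model and its two phases

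For vectors in $\mathbb R^N$ write $\langle p,p'\rangle=N^{-1}\sum_i p_ip_i'$ and $|p|=\langle p,p\rangle^{1/2}$. Functions act coordinatewise, and a vector used as a multiplier is a diagonal matrix. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2$ norm in time. "W.h.p." means with probability tending to one as $N\to\infty$, with all other parameters fixed. Positive constants $K,c$ are independent of $N$ and may change from line to line.

Let $J$ have independent $\mathcal N(0,1/N)$ entries, so that $\|J\|\le3$ w.h.p. Let $u,v,\xi$ be standard Gaussian vectors, independent of each other and of $J$. With $\phi=\tanh$, the network is
$$\dot x=-x+gJ\phi(x)+y(t)\,u+b\,v,\qquad x(0)=\sigma\xi .\tag{2.1}$$
Its output and error are
$$y=\langle w,\phi(x)\rangle,\qquad \varepsilon=a-y .$$
We fix $g>1$, $\sigma>0$, $a>0$, $b\ge0$ and $t_0\ge 0$. The weights vanish until time $t_0$, and afterwards
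$$\dot w=\varepsilon M\phi(x),\qquad M(t_0)=\alpha I .\tag{2.2}$$
The *delta rule* keeps $M$ constant. *FORCE*, or recursive least squares, sets $\frac{d}{dt}M^{-1}=\phi(x)\langle\phi(x),\cdot\rangle$. The delta rule with $b=0$ is the model of [7], with output and target divided by $\sqrt N$.

Let $Z$ be a standard normal variable, and put
$$R(q)=\mathbb E\,\phi(\sqrt qZ)^2,\qquad S(q)=\mathbb E\,\phi'(\sqrt qZ)^2,\qquad h=\sqrt{a^2+b^2}.$$
Both $R(q)/q$ and $S(q)$ strictly decrease. Hence
$$q_h=g^2R(q_h)+h^2,\qquad \chi=g^2S(q_h)\tag{2.3}$$
define a unique $q_h>0$, and $\chi$ decreases continuously to zero as $h$ grows. The strict Gaussian Poincaré inequality $R(q)<qS(q)$ gives $\chi>1$ for small $h$. So $\chi=1$ at a unique value $h_c(g)$. This is the critical feedback of [7], reported there as about $0.2$ for $g=1.3$.

**Theorem 1 (convergence).** *Let $h>h_c$, and assume one of the following.*

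- **(A)** *$b>0$, with either rule and any $\alpha>0$.*
- **(B)** *$b=0$, with either rule and $\alpha\ge\alpha_0(g,a,\sigma,t_0)$.*
- **(C)** *$b=0$, with the delta rule, $0<\alpha\le1$ and $a\ge K_0G\log(2G)$. Here $G=\max(g,\sigma)$ and $K_0$ is an absolute constant.*

*Then w.h.p. there is a solution of $x^*=gJ\phi(x^*)+au+bv$ such that*
$$\int_0^\infty\big(\varepsilon^2+|x-x^*|^2+|\dot x|^2\big)\,dt\le K .$$
*On the same event $x(t)\to x^*$, $y(t)\to a$, and $w(t)$ converges as $t\to\infty$.*

**Theorem 2 (no freezing).** *Let $h<h_c$, with either rule and any $\alpha>0$.*

1. *There is $c>0$ such that, for every fixed $T$, w.h.p. $|\dot x(t)|+|\varepsilon(t)|\ge c$ for all $t\le T$.*
2. *If $b>0$, then for every $\delta>0$ and every sufficiently large fixed $T$, w.h.p.*
$$\frac1T\int_0^T\varepsilon^2\,dt\le\delta,\qquad \frac1T\int_0^T|\dot x|^2\,dt\ge \frac{c^2}2-\delta .$$

Since $S(q)\sim 4/(3\sqrt{2\pi q})$ for large $q$, equation (2.3) gives $h_c\sim 4g^2/(3\sqrt{2\pi})$ for large $g$. Thus, for fixed $\sigma$ and all large $g$, case (C) includes every $a>h_c$. The threshold is then sharp for the unbiased model of [7] at every rate $\alpha\le1$.

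We will repeatedly compare $w$ with a fixed vector $w^*$. Put $d=a-\langle w^*,\phi(x)\rangle$, so that $\langle w-w^*,\phi(x)\rangle=d-\varepsilon$. For $t\ge t_0$,
$$\frac{d}{dt}\big\langle w-w^*,M^{-1}(w-w^*)\big\rangle\le 2\varepsilon(d-\varepsilon)+(d-\varepsilon)^2=d^2-\varepsilon^2 .\tag{2.4}$$
Also $M^{-1}\ge I/\alpha$. Taking $w^*=0$ shows that solutions exist for all time and that $\int_0^T\varepsilon^2\le a^2T$.

## 3 Disorder average and the mean-field dynamics

It is convenient to realize DMFT as a differential equation in a Hilbert space of centered Gaussian variables. For random variables we write $\langle P,P'\rangle=\mathbb E PP'$ and $|P|^2=\mathbb EP^2$.

Let $H_0$ be spanned by independent standard normals $U,V,\Xi$. Given $H_n$, let $\mathcal F_n$ be the $\sigma$-field it generates. By adjoining independent Gaussians, define a linear isometry $W$ from $L^2(\mathcal F_n)$ into a Gaussian space orthogonal to $H_0$, extending its definition at the previous stage. Put $H_{n+1}=H_0\oplus WL^2(\mathcal F_n)$. Let $H$ be the closure of $\bigcup_nH_n$, and extend $W$ by continuity. The projections $\Pi_n$ onto $H_n$ satisfy
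$$\Pi_0W=0,\qquad \Pi_{n+1}W=W\,\mathbb E[\,\cdot\mid\mathcal F_n].\tag{3.1}$$

The mean-field dynamics is the globally Lipschitz equation
$$\dot X=-X+gW\phi(X)+y(t)U+bV\tag{3.2}$$
in $H$, with $X(0)=\sigma\Xi$ unless stated otherwise. The correlations $\Delta(t,s)=\langle X(t),X(s)\rangle$ and $C(t,s)=\langle\phi(X(t)),\phi(X(s))\rangle$ obey the familiar equation
$$(1+\partial_t)(1+\partial_s)\Delta=g^2C+y(t)y(s)+b^2 .$$

A *program* is a vector $p$ built from $u,v,\xi$ by finitely many multiplications by $J$ and polynomially bounded coordinatewise maps. Its counterpart $P$ is obtained by substituting $U,V,\Xi,W$. Yang's master theorem [13, Theorem 5.4] states that the coordinate average of any polynomially bounded function of finitely many programs converges almost surely to its expectation for the counterparts. It also allows several independent matrices, each with its own independent Gaussian image.

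Write $p\rightsquigarrow P$ if, for every $\eta>0$, some program $p'$ has $|P-P'|<\eta$ and w.h.p. $|p-p'|<\eta$. Inner products then converge in probability. The relation is preserved by Lipschitz coordinatewise maps and by multiplication by $J$. By truncation, it is also preserved by products in which one factor has uniformly bounded entries.

From here until Section 6, $y$ is an arbitrary input, the same in (2.1) and (3.2), and $\varepsilon=a-y$.

**Lemma 3.** *Suppose $x(0)\rightsquigarrow X(0)\in H$ and $p\rightsquigarrow P$. Fix $T$ and $\mathcal E$. The quantities*
$$|x(t)-p|,\qquad\langle p,\phi(x(t))\rangle,\qquad|-x(t)+gJ\phi(x(t))+au+bv|$$
*converge in probability to their mean-field counterparts, uniformly over $t\le T$ and over inputs with $\|\varepsilon\|_{L^2(0,T)}\le\mathcal E$.*

*Proof.* For a fixed input, Euler approximation gives $x(t)\rightsquigarrow X(t)$. Both solutions depend on the input only through
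$$\zeta(t)=\int_0^te^{-(t-s)}y(s)\,ds .$$
By Grönwall's inequality this dependence is Lipschitz in the supremum norm, with a constant independent of $N$. The admissible functions $\zeta$ form a relatively compact subset of $C[0,T]$, and the solutions are equicontinuous in $t$. A finite net of inputs and times completes the proof. ∎

Because of this uniformity, the lemma applies to the output generated by the network itself.

## 4 The transition in mean-field theory

The Fourier representation of $\phi'$ gives, for odd $k$,
$$\mathbb E\,\phi^{(k)}(\sqrt qZ)=(-1)^{(k-1)/2}m_k(q),\qquad m_k(q)=\int_{\mathbb R}\omega^{k-1}e^{-q\omega^2/2}\frac{\omega\,d\omega}{2\sinh(\pi\omega/2)} .\tag{4.1}$$
Each $m_k$ is positive and decreasing. Define
$$F(q,q',c)=\sum_{k\text{ odd}}m_k(q)m_k(q')\frac{c^k}{k!}.$$
For $X,X'\in H$, the Hermite expansion gives
$$\big\langle\mathbb E[\phi(X)\mid\mathcal F_n],\phi(X')\big\rangle=F\big(|X|^2,|X'|^2,\langle\Pi_nX,X'\rangle\big).\tag{4.2}$$
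The same identity holds with the conditioning and the projection omitted. For $c\ge0$, the function $F$ increases with $c$ and *decreases* with each variance.

On $[0,q_h]$, the map
$$\Psi(c)=h^2+g^2F(q_h,q_h,c)$$
is increasing and strictly convex, with $\Psi(q_h)=q_h$ and $\Psi'(q_h)=\chi$. The two phases differ in whether $\Psi$ has a smaller fixed point.

### 4.1 Below the threshold

**Proposition 4.** *If $\chi>1$, then $\inf_{X\in H}|-X+gW\phi(X)+aU+bV|>0$.*

*Proof.* Suppose the residual tends to zero along a sequence $X_j$. The numbers $q^{(j)}=|X_j|^2$ are then bounded, and $q^{(j)}-g^2R(q^{(j)})\to h^2$. Hence $q^{(j)}\to q_h$.

Choose $c<q_h$ with $h^2\le\Psi(c)<c$. For large $j$ we have $|\Pi_0X_j|^2\le c$. If $|\Pi_nX_j|^2\le c$, then (3.1) and (4.2) give
$$|\Pi_{n+1}X_j|\le\big(h^2+g^2F(q^{(j)},q^{(j)},c)\big)^{1/2}+o(1)\le\sqrt c ,$$
where $o(1)$ is the residual and does not depend on $n$. By induction $q^{(j)}\le c$, a contradiction. ∎

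The residual of the network equals $\dot x+\varepsilon u$. Proposition 4, Lemma 3 and the bound $\int_0^T\varepsilon^2\le a^2T$ therefore prove part 1 of Theorem 2.

### 4.2 Above the threshold

**Proposition 5.** *If $\chi<1$, there is $X^*\in H$ with $X^*=gW\phi(X^*)+aU+bV$ and $|X^*|^2=q_h$. There is also $\Gamma<\infty$ such that, for every input,*
$$\Big(\sum_{j\ge0}\ \sup_{j\le t\le j+1}|X(t)-X^*|^2\Big)^{1/2}\le\Gamma\,(1+\|\varepsilon\|_2).\tag{4.3}$$

*Proof. The fixed point.* Put $c_0=h^2$ and $c_{n+1}=\Psi(c_n)$. Since $\chi<1$, the sequence $c_n$ strictly increases to $q_h$. With $\phi_s(x)=\mathbb E\phi(x+\sqrt sZ)$, define
$$X_0^*=aU+bV,\qquad X_{n+1}^*=X_0^*+gW\phi_{q_h-c_n}(X_n^*).\tag{4.4}$$
By (3.1) and induction, $X_n^*\in H_n$, $|X_n^*|^2=c_n$ and $\Pi_nX_{n+1}^*=X_n^*$. The increments are orthogonal, so $X_n^*$ converges to a fixed point $X^*$ with $|X^*|^2=q_h$.

*Local contraction.* The variables $\phi'(X)^2$ and $X^2$ are negatively correlated. Splitting $Y$ into a multiple of $X$ and an independent part gives
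$$|\phi'(X)Y|^2\le S(|X|^2)\,|Y|^2\qquad(X,Y\in H).\tag{4.5}$$
Hence $gW\phi$ has derivative of norm at most some $\lambda<1$ on a ball of radius $r$ about $X^*$. Solutions with the same input contract exponentially while they lie in that ball.

*Global attraction.* Take $y\equiv a$. All limits in this step are uniform over bounded sets of initial conditions. For $q=|X|^2$,
$$\dot q\le-q+|X+\dot X|^2=-q+g^2R(q)+h^2 ,$$
so $\limsup q\le q_h$. The overlaps $\rho_n=\langle\Pi_nX,X^*\rangle=\langle X,X_n^*\rangle$ satisfy
$$\dot\rho_0=-\rho_0+h^2,\qquad\dot\rho_{n+1}=-\rho_{n+1}+h^2+g^2F(q,q_h,\rho_n).$$
Suppose $\liminf\rho_n\ge c_n$. For small $\eta>0$, monotonicity shows that eventually
$$F(q,q_h,\rho_n)\ge F(q_h+\eta,q_h,c_n-\eta).$$
Thus $\liminf\rho_{n+1}\ge c_{n+1}$. By induction, $\limsup|X-X_n^*|^2\le q_h-c_n$ for every $n$. Therefore $X(t)\to X^*$.

*The response to an input.* There is an integer $T$ such that, when $y\equiv a$,
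$$|X(T)-X^*|\le\tfrac12|X(0)-X^*|\qquad\text{for all }X(0)\in H .$$
For initial distances below $r$, this follows from local contraction. For distances between $r$ and $8g$, it follows from global attraction. For larger distances, use $|X(T)-X^*|\le e^{-T}|X(0)-X^*|+2g$.

For a general input, Grönwall's inequality now gives
$$|X(jT+T)-X^*|\le\tfrac12|X(jT)-X^*|+K\|\varepsilon\|_{L^2(jT,\,jT+T)} .$$
It also bounds the distance inside each window by a constant times the right-hand side. Summing the squares proves (4.3). ∎

## 5 Time evolution of the finite network

Assume $\chi<1$ throughout this section. The following lemma is proved in Appendix A.

**Lemma 6.** *There are $r,c,K>0$ and a vector $x^*\rightsquigarrow X^*$ such that w.h.p. the following hold. The vector $x^*$ is a fixed point of (2.1) for $y=a$. For every measurable $D(t)\in[0,1]^N$ with $|D(t)-\phi'(x^*)|\le r$, the propagator of $\dot p=-p+gJD(t)p$ satisfies*
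$$\|\mathcal U(t,s)\|\le Ke^{-c(t-s)} .$$

Since $\phi'$ is 1-Lipschitz, the lemma applies to the divided differences of $\phi$ between any two points within distance $r$ of $x^*$. We decrease $r$ so that the local contraction of Section 4.2 also holds.

Given a test readout $\theta\rightsquigarrow\Theta$, write $f(x)=\langle\theta,\phi(x)\rangle$ and $f(X)=\langle\Theta,\phi(X)\rangle$.

**Proposition 7.** *Fix $\mathcal E$. Uniformly over inputs with $\|\varepsilon\|_2\le\mathcal E$, we have $\|x-x^*\|_2\le K$ w.h.p., and in probability*
$$\sup_{t\ge0}|f(x)-f(X)|\to0,\qquad\big\|\,[f(x)-f(x^*)]-[f(X)-f(X^*)]\,\big\|_2\to0 .$$

*Proof. Step 1: uniform accuracy.* Call $[j,j+1]$ *active* if $|X-X^*|>r/4$ somewhere on it. By (4.3), the number of active intervals is bounded in terms of $\mathcal E$.

Suppose two network solutions with the same input lie within $r$ of $x^*$ at all inactive times in $[s,t]$. Lemma 6 on the inactive stretches and Grönwall's inequality on the others give
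$$|x(t)-x'(t)|\le K_1e^{-c(t-s)}|x(s)-x'(s)| ,\tag{5.1}$$
where $K_1\ge1$ depends on $\mathcal E$ but not on the input. The same estimate holds for (3.2).

Fix $\eta<r/(8K_1)$, and choose $T_1$ with $K_1e^{-cT_1}\le1/12$. By (4.3) there is $T_2$ such that every interval of length $T_2-T_1$ contains a time at which $|X-X^*|\le\eta$. Work on the event where Lemma 3 holds on $[0,T_2]$ with error $\eta/4$, for both initial states $\sigma\xi$ and $x^*$, and for $p=x^*,\theta$. We claim that
$$\big|\,|x-x^*|-|X-X^*|\,\big|\le\eta\quad\text{for all times}.\tag{5.2}$$

It holds with error $\eta/4$ up to $T_2$. Suppose it holds up to some $\tau\ge T_2$. Pick $s\in[\tau-T_2,\tau-T_1]$ with $|X(s)-X^*|\le\eta$. Then $|x(s)-x^*|\le2\eta$. Let $x'$ and $X'$ start at time $s$ from $x^*$ and $X^*$, with the given input.

At inactive times $|x-x^*|\le r/2$. So (5.1) applies as long as $|x-x'|\le r/2$, and it then gives $|x-x'|<r/4$. By continuity it applies on all of $[s,\tau]$. The same reasoning applies to $X$ and $X'$. Hence
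$$|x(\tau)-x'(\tau)|\le\eta/6,\qquad|X(\tau)-X'(\tau)|\le\eta/12 .$$
Lemma 3 for the pair $x',X'$ now bounds the left side of (5.2) at time $\tau$ by $\eta/2$. It can therefore never reach $\eta$, which proves the claim. The same comparison gives $|f(x)-f(X)|\le K\eta$ at all times.

*Step 2: square integrability.* Let $D(t)$ be the divided difference of $\phi$ between $x(t)$ and $x^*$, and put $D^*=\phi'(x^*)$. Let $\hat D=D$ when $|x-x^*|\le r$, and $\hat D=D^*$ otherwise. Then $p=x-x^*$ satisfies
$$\dot p=-p+gJ\hat Dp-\varepsilon u+gJ(D-\hat D)p .$$
By (5.2), the last term has norm at most $6g|X-X^*|$. Lemma 6 and (4.3) give $\|p\|_2\le K$.

*Step 3: convergence in $L^2$.* Fix $T$ and a small $\eta$. Call $t$ *quiet* if $t\ge T$ and $|X-X^*|\le\eta$ on $[t-T,t]$. By (4.3), the other times have uniformly bounded measure. By Step 1 their contribution to the $L^2$ norm tends to zero.

At a quiet time, $|x-x^*|\le2\eta$ on $[t-T,t]$, and variation of constants gives
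$$f(x(t))-f(x^*)=O\big(e^{-cT}|x(t-T)-x^*|\big)-\int_0^Tk(t,s)\,\varepsilon(t-s)\,ds ,$$
where $k(t,s)=\langle\theta,D(t)\,\mathcal U(t,t-s)u\rangle$.

The linear response $p(s)=e^{s(gJD^*-1)}u$ satisfies $p(s)\rightsquigarrow P(s)$, where $P$ is its mean-field counterpart. Its squared entries are therefore asymptotically uniformly integrable, uniformly in $s\le T$. Since the entries of $D-D^*$ are bounded by one and $|D-D^*|\le2\eta$, we obtain
$$|(D-D^*)p(s)|\le o_\eta(1)+o_N(1).$$
Duhamel's formula then gives, uniformly in quiet $t$ and $s\le T$,
$$k(t,s)=\langle\Theta,\phi'(X^*)P(s)\rangle+o_\eta(1)+o_N(1).$$

The same calculation applies to $X$, with the same leading kernel. By Step 2 and Young's inequality, the quiet times contribute at most
$$Ke^{-cT}+T\mathcal E\,\big(o_\eta(1)+o_N(1)\big).$$
Let $N\to\infty$, then $\eta\to0$, then $T\to\infty$. ∎

## 6 Closing the learning loop

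Now $y$ is the output of the trained network, and $X$ solves (3.2) with that input. To use Proposition 7 up to a time $\tau$, we continue the input by $y=a$ after $\tau$.

### 6.1 Finite error implies convergence

It suffices for Theorem 1 to show that $\|\varepsilon\|_2\le K$ w.h.p. Proposition 7 and (2.1) then bound $\|x-x^*\|_2$ and $\|\dot x\|_2$, so $x\to x^*$.

Inequality (2.4) with $w^*=a\phi(x^*)/|\phi(x^*)|^2$ shows that $w$ is bounded. Thus $|\dot y|\le\alpha|\varepsilon|+|w||\dot x|$ is square integrable, and $y\to a$.

For the delta rule,
$$w(t)=\alpha\phi(x^*)\int_{t_0}^t\varepsilon\,ds+\alpha\int_{t_0}^t\varepsilon\,[\phi(x)-\phi(x^*)]\,ds .$$
The last integral converges absolutely. The first converges because $\langle w,\phi(x^*)\rangle\to a$. For FORCE, $\frac d{dt}\operatorname{Tr}M=-|M\phi(x)|^2$. So $M\phi(x)$ is square integrable and $\dot w$ is integrable. In both cases $w$ converges.

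### 6.2 A readout that ignores the fluctuations

Put
$$\beta=v/b+\xi/\sigma\quad\text{if }b>0,\qquad\beta=u/a+e^{t_0}\xi/\sigma\quad\text{if }b=0,$$
and let $B\in H_0$ be its counterpart. Then $\langle B,X^*\rangle=1$. Projecting (3.2) on $B$ gives, for $t\ge t_0$,
$$\langle B,X(t)\rangle=\begin{cases}1,&b>0,\\[2pt] 1-a^{-1}\int_{t_0}^te^{-(t-s)}\varepsilon(s)\,ds,&b=0.\end{cases}\tag{6.1}$$

Take the test readout $\theta=\exp(L\beta-L^2|B|^2/2)$. The Gaussian shift formula gives
$$f(X)=\mathbb E\,\phi\big(|X|Z+L\langle B,X\rangle\big).\tag{6.2}$$
For every $\delta>0$, a sufficiently large $L$ gives $f(X^*)\ge3/4$ and
$$|f(X)-f(X^*)|\le\delta|X-X^*|\qquad\text{whenever }\langle B,X\rangle\ge\tfrac12 .\tag{6.3}$$
If $|X|\ge|X^*|+2/\delta$, this holds because $|f|\le1$. On the remaining range, both partial derivatives of $(z,s)\mapsto\mathbb E\phi(zZ+Ls)$ tend to zero uniformly over $s\ge1/2$ as $L\to\infty$, because $\phi'(x)\le4e^{-2x}$.

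### 6.3 Proof of Theorem 1 in cases (A) and (B)

Choose $w^*=a\theta/f(x^*)$. W.h.p. $|w^*|\le K_L$ for a constant $K_L$, and
$$|d|\le2a\,|f(x)-f(x^*)| .$$

Put $e(\tau)=\|\varepsilon\|_{L^2(t_0,\tau)}$, and fix a budget $\mathcal E$. Suppose that $e(\tau)\le\mathcal E$ and that $\langle B,X\rangle\ge1/2$ on $[t_0,\tau]$. Combining (2.4), Proposition 7, (6.3) and (4.3) gives
$$e(\tau)\le\frac{K_L}{\sqrt\alpha}+2a\delta\Gamma\big(1+a\sqrt{t_0}+e(\tau)\big)+o(1),\tag{6.4}$$
where $o(1)$ is uniform in $\tau$.

In case (A), the condition on $\langle B,X\rangle$ always holds. Choose $\delta=1/(4a\Gamma)$ and the corresponding $L$. Then (6.4) gives
$$e(\tau)\le2K_L/\sqrt\alpha+1+a\sqrt{t_0}+o(1).$$
This bound does not involve $\mathcal E$. If $\mathcal E$ is chosen larger, the continuous function $e(\tau)$ w.h.p. never reaches it.

In case (B), take $\mathcal E=a/2$. By (6.1) and Cauchy–Schwarz, $e(\tau)\le\mathcal E$ implies the condition on $\langle B,X\rangle$. Choose $\delta$ so that the second term in (6.4) is at most $a/8$, and put $\alpha_0=(8K_L/a)^2$. Then $e(\tau)\le a/4+o(1)$, so again the budget is never reached. Section 6.1 completes both cases. ∎

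### 6.4 Learning without freezing

We prove part 2 of Theorem 2. Take $w^*=a\theta$ with $\theta$ as in Section 6.2. By (6.1), (6.2) and Chebyshev's inequality,
$$0\le1-f(X)\le\min\big\{1,\ 2e^{-L}+8|X|^2/L^2\big\}.$$
For $q=|X|^2$ we have $\dot q\le-q+g^2+b^2+y^2$, and $\int_0^Ty^2\le4a^2T$. Hence $\int_0^Tq\le K(1+T)$, with $K$ independent of $L$ and $T$. Lemma 3 and (2.4) give, w.h.p.,
$$\int_0^T\varepsilon^2\le a^2t_0+K_L^2/\alpha+a^2\big(2e^{-L}T+8K(1+T)/L^2\big)+1 .$$
Choose $L$ large and then $T$ large to obtain the first inequality. The second follows from part 1, since $|\dot x|^2\ge c^2/2-\varepsilon^2$. ∎

## 7 Slow learning without bias

We now prove case (C). Without bias there is no conserved overlap as in (6.1), so we must keep the filtered output $\zeta$ away from zero.

Write $X=\zeta U+Y$, with $Y$ orthogonal to $U$. Then
$$\dot Y=-Y+gW\phi(X),\qquad |Y|\le G .$$
Each smallness condition below holds once the absolute constant $K_0$ is large enough.

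Put $\Sigma=\operatorname{sign}U$ and $\kappa=\langle\Sigma,\phi(X)\rangle$. Let $\Lambda$ be an independent variable with density $\phi'/2$. For $\zeta\ge0$,
$$\kappa=\mathbb P\big(|\Lambda+Y|<\zeta|U|\big).$$
The density of $\Lambda+Y$ is symmetric and unimodal. Hence, at fixed $|Y|$, the function $\kappa$ is concave in $\zeta$ and vanishes at zero. Bounding the density of $U$ gives
$$1-\kappa\le2G/\zeta .\tag{7.1}$$

### 7.1 Growth at early time

In this subsection we consider the closed mean-field system, in which
$$\Omega(t)=\alpha\int_{t_0}^t\varepsilon\,\phi(X)\,ds,\qquad y=\langle\Omega,\phi(X)\rangle .$$
Let $t_1$ be the first time at which $|\Omega|=0.9a$. Before $t_1$ we have $0.1a\le\varepsilon\le2a$. The correlations and the output satisfy
$$\Delta(t,s)=\sigma^2e^{-t-s}+\int_0^t\!\!\int_0^se^{t'-t+s'-s}\big[g^2C(t',s')+y(t')y(s')\big]ds'dt',\tag{7.2}$$
$$y(t)=\alpha\int_{t_0}^t\varepsilon(s)\,C(t,s)\,ds .$$
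By (4.2), $C(t,s)$ equals $\Delta(t,s)$ times a factor between $m_1(q(t))m_1(q(s))$ and $1$. Grönwall's inequality, applied to the supremum of the negative part of $\Delta$ on $[0,t]^2$, shows that $\Delta$, $C$ and $y$ are nonnegative up to $t_1$.

*The time $t_1$ is finite.* Otherwise $|\Omega|^2\ge(\alpha a/10)^2\iint C$ shows that $C$ is integrable. Since $C$ is Lipschitz, $C(t,t)\to0$, and so $q(t)\to0$. Then $gm_1(q(t))\ge\gamma>1$ after some time $t_2$. Iterating (7.2) gives
$$q(t)\ge\sigma^2e^{-2t}\sum_{n\ge0}\frac{(\gamma(t-t_2))^{2n}}{n!^2}\longrightarrow\infty ,$$
a contradiction.

*The weights align with $\Sigma$.* Write $\Omega=\mu\Sigma+\Omega_\perp$, with $\Omega_\perp$ orthogonal to $\Sigma$. Then $\dot\mu=\alpha\varepsilon\kappa\in[0,a]$. Put $\ell=\sqrt{aG}$.

When $\zeta<\ell$, concavity and (7.1) give $\kappa\ge\zeta/(2\ell)$. Since $y=\zeta+\dot\zeta$,
$$\alpha\varepsilon y\le2\ell\dot\mu+\alpha(a-\zeta)\dot\zeta .$$
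Consequently, over any subinterval of $[t_0,t_1]$,
$$\int\mathbf 1_{\zeta<\ell}\ \alpha\varepsilon y\,dt\le3a\ell .\tag{7.3}$$

We have $\frac d{dt}\frac12|\Omega_\perp|^2=\alpha\varepsilon(y-\mu\kappa)$, which is at most $\alpha\varepsilon y$. When $\zeta\ge\ell$, it is also at most
$$\alpha\varepsilon a\sqrt{1-\kappa^2}\le4a\sqrt{G/\ell}\;\dot\mu .$$
Therefore $\frac12|\Omega_\perp|^2\le3a\ell+4a^2\sqrt{G/\ell}$. This gives $|\Omega_\perp|\le0.01a$ up to $t_1$, and $\mu(t_1)\ge0.89a$.

*The output becomes large.* While $\mu$ rises from $0.4a$ to $0.5a$, the quantity $\frac12|\Omega|^2$ gains at least $0.04a^2>3a\ell$. Its derivative is $\alpha\varepsilon y$, so by (7.3) we have $\zeta\ge\ell$ at some moment of this rise. From then on, $\zeta\ge\ell$ implies
$$y\ge\mu\kappa-0.01a\ge0.3a>\ell .$$
Both inequalities thus persist until $t_1$, which is at least $0.39$ time units later. We conclude that
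$$a/11<\zeta(t_1)<a,\qquad|\Omega(t_1)-a\Sigma|\le0.12a .\tag{7.4}$$

These statements transfer to the finite network. Drive (2.1) with the mean-field output. The resulting state and the vector $\alpha\int\varepsilon\phi(x)\,ds$ have limits $X(t)$ and $\Omega(t)$. They therefore solve the closed-loop equations up to an error tending to zero uniformly on $[0,t_1]$. Those equations are Lipschitz when $w$ is bounded. Grönwall's inequality shows that the trained network has $w(t_1)\rightsquigarrow\Omega(t_1)$, and that its filtered output converges to $\zeta(t_1)$.

### 7.2 Response at late time

We need a response estimate that remains uniform as $a\downarrow h_c$.

**Lemma 8.** *If $\chi<1$, then for all $X\in H$,*
$$g^2|\phi(X)-\phi(X^*)|^2\le|X-X^*|^2+\frac{2q_h}{h^2}\big(|X|-|X^*|\big)^2 .$$

*Proof.* Put $z=|X|$ and $z_*=|X^*|$, and let $\rho$ be the correlation coefficient of $X$ and $X^*$. Define $\gamma_k(z)=m_k(z^2)z^k/\sqrt{k!}$ for odd $k$. Substituting $\omega=s/z$ in (4.1) shows that $\gamma_k$ is increasing. By (4.2),
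$$|\phi(X)-\phi(X^*)|^2=\mathbb E[\phi(zZ)-\phi(z_*Z)]^2+2\sum_k\gamma_k(z)\gamma_k(z_*)(1-\rho^k).$$
Concavity of $\phi$ on the positive axis bounds the first term by $(z-z_*)^2R(q_h)/q_h\le(z-z_*)^2/g^2$.

For standard normals $Z,Z'$ with correlation $\rho$, set
$$Q(z)=2\sum_k\gamma_k(z)^2(1-\rho^k)=\mathbb E[\phi(zZ)-\phi(zZ')]^2 .$$
The first expression shows that $Q$ increases, and the second that $Q(z)/z^2$ decreases. By Cauchy–Schwarz, the second term above is at most $\max(1,z/z_*)\,Q(z_*)$.

We have $k(1-\rho)-(1-\rho^k)=(1-\rho)\sum_{j<k}(1-\rho^j)$, and $1-\rho^j\ge(1-\rho)/2$ for odd $j$. So for odd $k$,
$$1-\rho^k\le k(1-\rho)-\tfrac14(k-1)(1-\rho)^2 .$$
Also $g^2\sum k\gamma_k(z_*)^2=\chi q_h$ and $g^2\sum\gamma_k(z_*)^2=q_h-h^2$. Using $\chi<1$, we obtain
$$g^2Q(z_*)\le2q_h(1-\rho)-\tfrac12h^2(1-\rho)^2 .$$
Now compare with $|X-X^*|^2=(z-z_*)^2+2zz_*(1-\rho)$. There is no excess if $z\ge z_*$. Otherwise the excess is at most
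$$2z_*(z_*-z)(1-\rho)-\tfrac12h^2(1-\rho)^2\le2q_h(z_*-z)^2/h^2 .\qquad∎$$

Consider any input and any interval $[t_1,\tau]$ on which $\zeta\ge a/20$, with $|\zeta(t_1)-a|\le a$. In the rest of this section, time norms refer to this interval. We have $\|\zeta-a\|_2\le a+\|\varepsilon\|_2$.

Put $Y^*=X^*-aU$ and $\nu=|Y|^2-|Y^*|^2$. Then $q_h\le2a^2$ and $\big||X|-|X^*|\big|\le|\zeta-a|+|\nu|/(2a)$. Square the identity $Y-Y^*+\dot Y=gW[\phi(X)-\phi(X^*)]$ and apply Lemma 8:
$$\frac d{dt}|Y-Y^*|^2+|\dot Y|^2\le9(\zeta-a)^2+2\nu^2/a^2 .$$
Hence
$$\|\dot Y\|_2\le2G+3\|\zeta-a\|_2+2\|\nu\|_2/a .$$

Squaring $Y+\dot Y=gW\phi(X)$ gives
$$\dot\nu+\nu=g^2\big[R(|X|^2)-R(q_h)\big]-|\dot Y|^2 .$$
The bracket is at most $2|\zeta-a|+|\nu|/a^2$ in absolute value, because $R(z^2)$ is 2-Lipschitz in $z$ and $0\le R'(q)\le1/q$. Also $|\dot Y|\le2G$. Combining these bounds yields
$$\|\nu\|_2\le5G^2+8G^2\|\zeta-a\|_2+(G^2/a^2+4G/a)\|\nu\|_2 ,$$
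and so
$$\|\nu\|_2\le16G^2\big(1+\|\zeta-a\|_2\big).\tag{7.5}$$

Take the test readout $\theta=\operatorname{sign}(u)\,\mathbf 1_{|u|>10^{-4}}$, so that $|\Theta-\Sigma|\le0.01$. Then $f(X)$ depends only on $\zeta$ and $|Y|^2$. Its partial derivatives are $\mathbb E[\Theta U\phi'(X)]$ and $\frac12\mathbb E[\Theta\phi''(X)]$, and both are bounded by $|\Theta\phi'(X)|$.

For $\zeta\ge a/20$ and $|Y|\le G$, a Gaussian tail bound for $Y$ gives $|\Theta\phi'(X)|\le Ke^{-a/(KG)}$ with an absolute constant $K$. Since $a\ge K_0G\log(2G)$, equations (7.1) and (7.5) imply
$$0.99\le f(X)\le1,\qquad\|f(X)-f(X^*)\|_2\le\frac{a+\|\varepsilon\|_2}{40a}.\tag{7.6}$$
The first bound also holds for $X^*$.

### 7.3 The trained network stays trapped

Return to the finite network, with $X$ driven by its output. Put $w^*=a\theta/f(x^*)$. By (7.4) and (7.6), w.h.p. $|w(t_1)-w^*|\le a/5$ and $a/20<\zeta(t_1)<a$.

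Suppose there is a first time $\tau>t_1$ at which $\zeta(\tau)=a/20$ or $\|\varepsilon\|_2^2=a^2/\alpha$. Up to $\tau$ the total squared error is at most $a^2t_1+a^2/\alpha$, so Proposition 7 applies. With (7.6) it gives $\|d\|_2\le(a+\|\varepsilon\|_2)/10$. Integrate (2.4) from $t_1$ and use $\alpha\le1$:
$$|w(\tau)-w^*|^2+0.98\,\alpha\|\varepsilon\|_2^2\le0.06\,a^2 .$$
This excludes the second alternative. It also gives
$$y(\tau)\ge\langle w^*,\phi(x(\tau))\rangle-a/4\ge0.9a-a/4 .$$
The first alternative would require $y(\tau)=\zeta(\tau)+\dot\zeta(\tau)\le a/20$, so it is excluded too. Thus w.h.p. no such $\tau$ exists, and the total squared error is bounded. Section 6.1 completes case (C). ∎

## 8 Conclusion

With any nonzero bias, the critical feedback found in [7] is the exact boundary between two outcomes of online learning. Above it, the finite network converges to a fixed point that produces the target. Below it, the large-network limit still learns the target in mean square, but its activity never stops. Neither conclusion needs slow learning or a stationary description of the fluctuating state.

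Several cases remain open. We have not proved convergence for $b=0$ at all gains and rates. In particular, the parameters simulated in [7], namely $g=1.3$, $a=1$ and $\alpha=0.007$, are covered only after adding an arbitrarily small bias. The obstacle is a possible change of sign of the output, which the odd symmetry of the unbiased network permits.

We also do not treat $h=h_c$, prove a positive Lyapunov exponent below the threshold, or prove stability after plasticity is switched off. For time-dependent targets, (2.4) is unchanged, but the monotonicity argument of Section 4 would need a replacement.

## Appendix A Local contraction of the finite network

We prove Lemma 6. Let $x_n$ be the program corresponding to (4.4):
$$x_0=au+bv,\qquad x_{j+1}=x_0+gJp_j,\qquad p_j=\phi_{q_h-c_j}(x_j).$$
The counterparts of the $p_j$ have nonzero orthogonal increments, so they are linearly independent. Fix $\chi<\chi_1<\lambda^2<1$, and take $n$ large enough that $g^2S(c_n)<\chi_1$. **The constants below do not depend on $n$.** Put $D=\phi'(x_n)$, so that w.h.p. $g^2|D|^2\le\chi_1$.

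Let $Q$ project onto the span of $p_0,\dots,p_{n-1}$, and let $J'$ be an independent copy of $J$. By Gaussian conditioning,
$$\tilde J=J(1-Q)+J'Q$$
has the law of $J$ and is independent of $D$. Write $A=gJD$ and $\tilde A=g\tilde JD$. W.h.p. both $J$ and $\tilde J$ have norm at most $3$.

**The finite-rank part.** We have $J-\tilde J=(J-J')Q$. For a unit vector $p$ in the range of $Q$, apply the master theorem to $A^j(J-J')p$. Its limit is jointly Gaussian with $X_n^*$, and has variance at most $2\chi_1^j$ by (4.5). Second and fourth moments converge uniformly over this finite-dimensional sphere. Thus, for fixed $j$, w.h.p.
$$\|A^j(J-\tilde J)\|\le2\lambda^j,\qquad\|\mathbf 1_IA^j(J-\tilde J)\|\le2(\#I/N)^{1/4}\tag{A.1}$$
for all index sets $I$. The second bound uses Cauchy–Schwarz.

**The independent part.** We use [14, Theorem 2.1]. Let $\mathsf X=A_0+\sum g_iA_i$ be a self-adjoint Gaussian matrix of dimension $m$. Let $\mathsf X_{\rm free}$ be obtained by replacing the standard normals $g_i$ by free semicircular variables. With probability at least $1-e^{-t^2}$, the spectrum of $\mathsf X$ lies within
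$$K\big(\sqrt{\mathsf v\,\mathsf s}\,(\log m)^{3/4}+\mathsf v\,t\big)$$
of the spectrum of $\mathsf X_{\rm free}$. Here $\mathsf v^2$ is the norm of the covariance matrix of the entries, and $\mathsf s^2=\|\sum_{i\ge1} A_i^2\|$.

In terms of free creation operators $l_{ik}$ and matrix units $E_{ik}$, the free version of $\tilde J$ is $\mathsf J_++\mathsf J_-$, where
$$\mathsf J_+=N^{-1/2}\sum E_{ik}\otimes l_{ik},\qquad\mathsf J_-=N^{-1/2}\sum E_{ik}\otimes l_{ik}^* .$$
The relations $l_{ik}^*l_{i'k'}=\delta_{ii'}\delta_{kk'}$ give
$$\|\mathsf J_\pm\|=1,\qquad\|D\mathsf J_+\|=\|\mathsf J_-D\|=|D|,\qquad\mathsf J_-D\mathsf J_+=D/N .$$
In the expansion of $\tilde A_{\rm free}^j$, only the $j+1$ words with every $\mathsf J_+$ to the left of every $\mathsf J_-$ survive as $N\to\infty$. Hence
$$\|\tilde A_{\rm free}^j\|\le(j+1)\,g\,\chi_1^{(j-1)/2}+O_j(1/N).$$
For one sufficiently large $j$ this is at most $\lambda^j/2$. So the resolvent of $\tilde A_{\rm free}$ is uniformly bounded on $|z|\ge\lambda$.

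Conditionally on $D$, apply the cited theorem to the self-adjoint dilation of $z-\tilde A$, for which $\mathsf v=O(N^{-1/2})$ and $\mathsf s=O(1)$. A finite net of $\lambda\le|z|\le4g$ transfers the resolvent bound to $\tilde A$. Cauchy's formula gives $\|\tilde A^j\|\le K\lambda^j$ for all $j$. Telescoping $A^j-\tilde A^j$ and using (A.1), we obtain, for each fixed $j$, w.h.p.
$$\|A^j\|\le K(j+1)\lambda^j ,\tag{A.2}$$
with $K$ independent of $j$.

**Small index sets.** For fixed $j$ and $\eta>0$, there is $\varrho>0$ such that w.h.p.
$$\|\mathbf 1_IA^jJ\mathbf 1_{I'}\|\le\eta\qquad\text{whenever }\#I,\#I'\le\varrho N .\tag{A.3}$$
By telescoping and (A.1), it suffices to prove this for $\tilde A^j\tilde J$.

Condition on $D$ and fix unit vectors $p,p'$. Apply Gram–Schmidt to the successive vectors multiplied by $\tilde J$. This writes $\tilde A^j\tilde Jp'$ as a combination of at most $j+1$ independent standard Gaussian vectors, with coefficients bounded w.h.p. Hence $\langle p,\tilde A^j\tilde Jp'\rangle\to0$ in probability, at a rate independent of $p,p',D$.

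On $\{\|\tilde J\|\le3\}$, this function of $\tilde J$ is $(j+1)(3g)^j$-Lipschitz in the Frobenius norm. Gaussian concentration for a Lipschitz extension shows that it exceeds $\eta/4$ on this set with probability at most $2e^{-c_j'N\eta^2}$, where $c_j'>0$. Unit vectors supported on at most $\varrho N$ coordinates have $1/4$-nets of total size $\exp(O(N\varrho\log(1/\varrho)))$. A union bound proves (A.3).

**Time-dependent gains.** Let $D_i=D+E_i\in[0,1]^N$ with $|E_i|\le2r$. The entries of $E_i$ exceed $\sqrt{2r}$ in absolute value on at most $2rN$ indices. By (A.3), for fixed $j$, the norm $\|E_iA^jJE_{i'}\|$ is uniformly as small as we wish once $r$ is small.

Expand the product $gJD_1\cdots gJD_j$ in the $E_i$. Terms containing at least two of them contain such a small factor. By (A.2), the remaining terms contribute at most $K(j+1)^3\lambda^j$. Fix $\lambda_1\in(\lambda,1)$. For any $j_0$, a sufficiently small $r$ therefore makes every product of length $j\le j_0$ have norm at most $K\lambda_1^j$, with $K$ independent of $j_0$. The Dyson series gives
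$$\|\mathcal U(s+T,s)\|\le Ke^{-(1-\lambda_1)T}+\sum_{j>j_0}\frac{(3gT)^j}{j!}\le\frac12 ,$$
on choosing $T$, then $j_0$, then $r$. Iteration proves the exponential bound for all $D(t)$ within $2r$ of $\phi'(x_n)$.

**The fixed point.** Start (2.1) at $x_n$ with $y=a$. Its initial speed is w.h.p. at most $K|X_n^*-X^*|$. The velocity solves the linear equation with $D(t)=\phi'(x(t))$, so it decays exponentially while $|x-x_n|\le2r$. For large $n$, the solution therefore stays in this ball and converges to a fixed point within $K|X_n^*-X^*|$ of $x_n$.

The exponential bound also shows that this ball contains only one fixed point. Fix one large $n$ and call its fixed point $x^*$, so that $|x^*-x_n|\le r$. Every larger $n$ produces the same point w.h.p. Hence $x^*\rightsquigarrow X^*$, and Lemma 6 follows. ∎
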